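\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,fullpage,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{observation}[lemma]{Observation}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\algbox}[1]{\par\medskip\noindent\fbox{\parbox{0.97\textwidth}{#1}}\par\medskip}

\title{The optimal query complexity of approximating\\ the noise sensitivity of a monotone Boolean function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a constant factor, how many queries are needed to approximate the noise sensitivity $NS_\delta[f]$ of a monotone function $f:\{0,1\}^n\to\{0,1\}$ within a factor of $1\pm\epsilon$. Let $1/n\le\delta\le1/2$ and $\sigma=\min(1,\delta\sqrt n)$. We give an algorithm whose expected number of queries is
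\[
O\left(\frac{\sigma}{\epsilon^2}\left(\frac{1}{NS_\delta[f]}+\frac{\log(1/\sigma)}{NS_\delta[f]+\sqrt\delta}\right)\right)
\]
for every non-constant monotone $f$. For small $\delta$ the best previous bound, due to Rubinfeld and Vasilyan, was $O\big(\sigma\log^{1.5}n/(\epsilon^3NS_\delta[f])\big)$, and it required $NS_\delta[f]\ge1/\poly(n)$.

We prove a matching lower bound whenever $\epsilon$ is below an absolute constant and $\epsilon\cdot NS_\delta[f]\ge2^{-n^{1/5}}$. In particular, the logarithmic term is necessary. In the same range, we show that non-adaptive algorithms cannot improve on standard sampling, and we obtain tight lower bounds for approximating the total influence and the bias.

The algorithm samples exactly from the noise distribution conditioned on a rare event, by searching through blocks of a random chain. The lower bound hides many functions of two types, which have equal pointwise means but different noise sensitivities, in narrow windows of levels.
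\end{abstract}

\section{Introduction}

Let $x$ be a uniformly random point of $\{0,1\}^n$, and let $z$ be a copy of $x$ in which every bit has been flipped independently with probability $\delta$. The \emph{noise sensitivity} of a function $f:\{0,1\}^n\to\{0,1\}$ is $NS_\delta[f]=\Pr[f(x)\ne f(z)]$. Since the work of Benjamini, Kalai and Schramm \cite{BKS}, it has become a standard tool in learning theory \cite{KOS}, hardness of approximation \cite{KKMO} and property testing \cite{BB}. The book \cite{OD} gives an account of these uses.

We consider the problem of approximating $NS_\delta[f]$ within a factor of $1\pm\epsilon$ from queries to $f$. \emph{Standard sampling}, which draws independent pairs $(x,z)$ and counts disagreements, uses $O(1/(\epsilon^2NS_\delta[f]))$ queries. Rubinfeld and Vasilyan \cite{RV} showed that this is optimal for general functions when $\epsilon$ is a small constant, but that monotone functions are easier. For monotone $f$ with $NS_\delta[f]\ge n^{-C}$, where $C$ is a constant, and for $1/n\le\delta\le1/(\sqrt n\log n)$, their algorithm makes
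\begin{equation}\label{eq:RV}
O\left(\frac{\delta\sqrt n\,\log^{1.5}n}{\epsilon^3\,NS_\delta[f]}\right)
\end{equation}
queries in expectation. They also proved a lower bound of $\min(1,\delta\sqrt n)/\big(NS_\delta[f]\,e^{O(\sqrt{\log n})}\big)$ for constant-factor approximation. To our knowledge, neither bound has been improved since.

More is known about the total influence $I[f]$ of a monotone function. Ron, Rubinfeld, Safra and Weinstein \cite{RRSW} approximated it using short descending random walks, and proved a lower bound of $\Omega(\sqrt n/(I[f]\log n))$ queries for $I[f]=\Omega(1)$. The journal version, with Samorodnitsky \cite{RRSSW}, uses a chain decomposition of the hypercube to reach $O(\sqrt n/(\epsilon^2I[f]))$ queries, provided $I[f]$ is not too small. Rubinfeld and Vasilyan \cite[Section 1.4]{RV} raised the question of whether chains can also improve \eqref{eq:RV}. We show that they can, and that the resulting algorithm is optimal.

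\subsection{Results}

Throughout the paper, logarithms are in base two, and
\[
\sigma=\min(1,\delta\sqrt n),\qquad
Q(\nu)=\frac{\sigma}{\epsilon^2}\left(\frac1\nu+\frac{\log(1/\sigma)}{\nu+\sqrt\delta}\right).
\]
Every monotone function satisfies $NS_\delta[f]\le\sigma$ (Fact \ref{fact:ns}). We begin with the upper bound.

\begin{theorem}\label{thm:upper}
There is an algorithm that, given $1/n\le\delta\le1/2$, $0<\epsilon\le1$ and oracle access to a monotone $f:\{0,1\}^n\to\{0,1\}$, approximates $NS_\delta[f]$ within a factor of $1\pm\epsilon$ with probability at least $2/3$. If $f$ is constant, it makes two queries. Otherwise it makes $O(Q(NS_\delta[f]))$ queries in expectation. Its expected running time\footnote{We count arithmetic operations and draws of uniform random numbers at unit cost.} is at most $\poly(n)$ times this bound.
\end{theorem}

The algorithm needs no lower bound on $NS_\delta[f]$. Since $\log(1/\sigma)\le\frac12\log n$, it improves on \eqref{eq:RV} by a factor of $\Omega(\sqrt{\log n}/\epsilon)$ in all cases. When $NS_\delta[f]\le\sqrt\delta/\log n$, the bound becomes $O(\sigma/(\epsilon^2NS_\delta[f]))$ and the improvement is $\Omega(\log^{1.5}n/\epsilon)$.

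Our second result shows that both terms of $Q$ are necessary, and so is adaptivity.

\begin{theorem}\label{thm:lower}
There is an absolute constant $K>1$ such that the following holds for all sufficiently large $n$. Suppose that $1/n\le\delta\le1/2$, $0<\epsilon\le1/K$, $0<\nu\le\sigma/K$ and $\epsilon\nu\ge2^{-n^{1/5}}$. Consider an algorithm that approximates $NS_\delta[f]$ within a factor of $1\pm\epsilon$, with probability at least $2/3$, for every monotone $f$ with $\nu\le NS_\delta[f]\le K\nu$. Then on some such $f$ its expected number of queries is
\begin{itemize}[noitemsep]
\item[a)] $\Omega(Q(\nu))$;
\item[b)] $\Omega(1/(\epsilon^2\nu))$, if the algorithm is non-adaptive.
\end{itemize}
\end{theorem}

\noindent\textbf{Remark:} All implied constants are absolute, so Theorems \ref{thm:upper} and \ref{thm:lower} match in $n$, $\delta$, $\epsilon$ and $\nu$ simultaneously. For example, when $\delta=n^{-3/4}$ and $\nu=n^{-1/4}/K$, the query complexity is $\Theta(\log n/\epsilon^2)$ for adaptive algorithms and $\Theta(n^{1/4}/\epsilon^2)$ for non-adaptive ones.

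\medskip
The same construction applies to the influence and to the \emph{bias} $B[f]=\Pr[f(x)=1]$.

\begin{theorem}\label{thm:other}
There is an absolute constant $K>1$ such that the following holds for all sufficiently large $n$. Let $F[f]$ denote either $B[f]$ or $I[f]/\sqrt n$, and suppose that $0<\epsilon,\nu\le1/K$ and $\epsilon\nu\ge2^{-n^{1/5}}$. Consider an algorithm that approximates $F[f]$ within a factor of $1\pm\epsilon$, with probability at least $2/3$, for every monotone $f$ with $\nu\le F[f]\le K\nu$. Then on some such $f$ it makes $\Omega(1/(\epsilon^2\nu))$ queries in expectation.
\end{theorem}

In this range, therefore, standard sampling is optimal for the bias, and the bound $O(\sqrt n/(\epsilon^2I[f]))$ of \cite{RRSSW} cannot be improved for the influence. The lower bounds of \cite{RV} for these two problems lose a factor of $e^{\Theta(\sqrt{\log n})}$, the one of \cite{RRSW} loses a logarithmic factor, and none of them grows with $1/\epsilon$.

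\subsection{Algorithm overview}\label{sec:overview}

We start from the descending-ascending view of \cite{RV}, in which noise first moves $x$ down to $y=x\wedge z$ and then moves $y$ up to $z$. For monotone $f$, the event $f(x)=1,f(z)=0$ requires $f(y)=0$. As in \cite{RV}, we save queries by quickly finding a pair with $f(x)=1$ and $f(y)=0$.

The algorithm of \cite{RV} locates a nearly uniform influential edge by binary search on a random walk, and then builds the pair around that edge. Near-uniformity limits the walk to $O(\epsilon\sqrt{n/\log n})$ steps. We instead cut a segment of a random chain into blocks of equal length, and take the two ends of a block as $y$ and $x$. We choose the segment at random in such a way that every pair is a block with probability \emph{exactly} proportional to its probability under noise.

For $0\le d\le n$ and $0\le l\le n-d$, the probability that $y$ has Hamming weight $l$ and $x$ has Hamming weight $l+d$ is
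\begin{equation}\label{eq:pi}
\pi(l,d)=\frac{n!}{l!\,d!\,(n-l-d)!}\left(\frac{1-\delta}2\right)^{l}\left(\frac\delta2\right)^{d}\left(\frac12\right)^{n-l-d}.
\end{equation}
Define $M_d=\max_l\pi(l,d)$ and $Z=\sum_{d=1}^ndM_d$. These numbers do not depend on $f$.

\algbox{\textbf{Algorithm $\mathcal A$} (given $\delta$ and oracle access to a monotone $f$)
\begin{enumerate}[noitemsep,topsep=2pt]
\item Choose $d\in[n]$ with probability $dM_d/Z$. Then choose $r\in\{0,\dots,d-1\}$ and $u\in(0,M_d]$ uniformly and independently. Let
$J=\{l\in\{0,\dots,n-d\}:\ l\equiv r \pmod d,\ \pi(l,d)\ge u\}$.
\item Choose a uniformly random maximal chain $v_0\prec v_1\prec\dots\prec v_n$ in $\{0,1\}^n$.
\item If $J$ is empty, or if $f(v_{\min J})=f(v_{\max J+d})$, return $0$.
\item By binary search on $J$, find $l\in J$ with $f(v_l)=0$ and $f(v_{l+d})=1$. Set $y=v_l$ and $x=v_{l+d}$.
\item Form $z$ from $y$ by changing each coordinate $i$ with $x_i=0$ to one, independently with probability $\delta$. Return $1-f(z)$.
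\end{enumerate}}

The auxiliary variable $u$ plays the same role as in slice sampling \cite{Neal}. We will see that $\mathcal A$ returns $1$ with probability exactly $NS_\delta[f]/(2Z)$, and that $Z=O(\delta\sqrt n)$. So no separate estimate of the influence is needed. We estimate this probability by the usual rule of stopping after a fixed number of successes (see \cite{DKLR,RRSW,RV}).

\algbox{\textbf{Main algorithm} (given $\delta$, $\epsilon$ and oracle access to a monotone $f$)
\begin{enumerate}[noitemsep,topsep=2pt]
\item If $f(0^n)=f(1^n)$, return $0$.
\item If $\delta\le1/\sqrt n$, let a \emph{trial} be a run of $\mathcal A$, and set $Z^*=2Z$. Otherwise, let a trial draw $(x,z)$ as in the definition of noise sensitivity and return $|f(x)-f(z)|$, and set $Z^*=1$.
\item Run independent trials until $\alpha=\lceil12/\epsilon^2\rceil$ of them have returned $1$. Let $\beta$ be the number of trials.
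\item Return $Z^*\alpha/\beta$.
\end{enumerate}}

The first term of $Q$ accounts for the trials and the second for the binary searches. To bound the second term, we show that in essence a fraction $\Omega(1/\sqrt{\delta n})$ of the searches are followed by a success.

\subsection{Lower bound techniques}

We divide the input into an address and a data string. The address selects one of many independent monotone functions of the data, using a multiplexer of the kind introduced by Chen, Waingarten and Xie \cite{CWX}, who built on \cite{BB}. Hiding a sensitive function behind a few addresses is also the idea of the lower bound in \cite{RRSW}. Following \cite{RV}, we make the multiplexer sparse and truncate it at a high level, so that a query rarely discovers a new hidden function. The bounds of \cite{RV} lose a factor of $e^{\Theta(\sqrt{\log n})}$ because terms of width $\sqrt n$ are much easier to satisfy at the truncation level than at the middle level. Our address terms have width $n^{1/4}$, and the loss is a constant.

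The logarithmic term of $Q$ needs a further idea. Each hidden function passes from zero to one inside a window of $\Theta(\delta n)$ levels, chosen at random from about $1/\sigma$ disjoint windows. Inside its window, the function is either a random threshold function or a random DNF in the style of Talagrand \cite{Tal}, whose noise sensitivity was studied by Mossel and O'Donnell \cite{MO}. We give these two types the same mean at every point. The expected noise sensitivity of the whole function is then an affine function of the proportion of DNFs, so an algorithm has to estimate this proportion. To learn anything about the type of a hidden function, it must first hit the window. An entropy argument shows that this takes $\Omega(\log(1/\sigma))$ queries per function on average.

\subsection{What remains open?}

Theorem \ref{thm:lower} needs some lower bound on $\epsilon\nu$, because $2^n$ queries determine $f$. We have not optimized the exponent $1/5$, and we do not determine the complexity for smaller $\epsilon\nu$. Our lower bounds also require $\epsilon$ to be below a constant, whereas those of \cite{RV} apply to large approximation factors as well. Finally, it would be interesting to know the complexity with a fixed number of rounds of queries.

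\section{Preliminaries}

\subsection{Definitions}

The \emph{level} $L(x)$ of a point $x$ is its Hamming weight. We identify a point with the set of its ones, write $\preceq$ for the coordinatewise order, and write $x\wedge z$ for the coordinatewise minimum. A function is \emph{monotone} if $f(y)\le f(x)$ whenever $y\preceq x$. A \emph{maximal chain} is a sequence $v_0\prec\dots\prec v_n$ with $L(v_l)=l$. If the chain is uniformly random, then by symmetry $(v_l,v_{l+d})$ is uniform among the comparable pairs on levels $l$ and $l+d$.

We write $T_\delta$ for the distribution of the pair $(x,z)$ in the definition of $NS_\delta$, in whichever dimension is under discussion. The \emph{influence} of $f$ is $I[f]=\sum_i\Pr[f(x)\ne f(x^{\oplus i})]$, where $x^{\oplus i}$ differs from $x$ only in coordinate $i$. An algorithm is \emph{non-adaptive} if its list of queries is determined by its parameters and random coins.

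\subsection{Standard facts}

\begin{fact}\label{fact:ns}
Let $f:\{0,1\}^n\to\{0,1\}$ and $0<\delta\le1/2$.
\begin{itemize}[noitemsep]
\item[a)] $NS_\delta[f]$ is non-decreasing in $\delta$, and $NS_\delta[f]\le\delta I[f]$ (see \cite[Appendix A]{RV}).
\item[b)] If $f$ is monotone, then $I[f]\le\sqrt n$ (see \cite{OD}), and hence $NS_\delta[f]\le\sigma$.
\item[c)] If $f$ is a linear threshold function, then $NS_\delta[f]=O(\sqrt\delta)$ (Peres \cite{Peres}).
\end{itemize}
\end{fact}

Let $b_N(l)=\Pr[\Bin(N,1/2)=l]$ for all integers $l$.

\begin{fact}\label{fact:bin}
The binomial distribution has the following properties.
\begin{itemize}[noitemsep]
\item[a)] For $1/3\le\rho\le1/2$, the mass function of $\Bin(N,\rho)$ is unimodal and is at most $O(1/\sqrt{N+1})$.
\item[b)] If $|l-N/2|=O(\sqrt N)$ and $N$ is sufficiently large, then $b_N(l)=\Omega(1/\sqrt N)$.
\item[c)] For every integer $l$, we have $|b_N(l+1)-b_N(l)|=O(1/(N+1))$.
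\end{itemize}
\end{fact}

The estimates in (a) and (b) follow from Stirling's formula. For (c), Fourier inversion bounds the difference by $\frac1{2\pi}\int_{-\pi}^{\pi}|t|\cos^N(t/2)\,dt=O(1/(N+1))$. We also use the inequalities of Hoeffding, Paley--Zygmund, Efron--Stein and Pinsker, and the chain rule for relative entropy; see \cite{BLM}.

\section{An optimal algorithm for small $\delta$}

In the lemmas of this section, $f$ is monotone and non-constant and $1/n\le\delta\le1/\sqrt n$, so that $\sigma=\delta\sqrt n$.

\subsection{The descending-ascending process}

Let $D$ be the process that draws $(x,z)$ from $T_\delta$ and sets $y=x\wedge z$. The pairs $(y_i,x_i)$ are independent, and equal $(1,1)$, $(0,1)$ and $(0,0)$ with probabilities $(1-\delta)/2$, $\delta/2$ and $1/2$. This gives \eqref{eq:pi}. It also shows that, given the two levels, $(y,x)$ is uniform among the comparable pairs on those levels. Given $(y,x)$, the point $z$ is distributed as in step 5 of $\mathcal A$. Define
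\[
p_A=\Pr_D[f(x)=1\text{ and }f(y)=0].
\]

\begin{observation}\label{obs:half}
$\Pr_D[f(x)=1,\ f(y)=0,\ f(z)=0]=NS_\delta[f]/2$.
\end{observation}

This observation is from \cite{RV}. It holds because $f(z)=0$ implies $f(y)=0$, and $(x,z)$ has the same distribution as $(z,x)$.

\subsection{Main lemmas}

We first show that the sampler is exact.

\begin{lemma}\label{lem:exact}
Algorithm $\mathcal A$ reaches step 4 with probability $p_A/Z$, and it returns $1$ with probability $NS_\delta[f]/(2Z)$. Step 4 takes at most $\lceil\log|J|\rceil$ queries.
\end{lemma}

\begin{proof}
By \eqref{eq:pi},
\begin{equation}\label{eq:factor}
\pi(l,d)=\Pr[\Bin(n,\delta/2)=d]\cdot\Pr[\Bin(n-d,\rho)=l],\qquad\rho=\frac{1-\delta}{2-\delta}\in\left[\frac13,\frac12\right].
\end{equation}
Thus $\pi(l,d)$ is unimodal in $l$, and $J$ is either empty or an arithmetic progression with difference $d$. Call the pairs $(v_l,v_{l+d})$ with $l\in J$ the \emph{blocks}. The top of each block is the bottom of the next one. Since $f$ is monotone, it changes value on at most one block, and there is such a block if and only if the algorithm passes step 3. Binary search then finds it with at most $\lceil\log|J|\rceil$ queries.

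Fix $d'\ge1$ and $0\le l\le n-d'$. The choices in step 1 give
\begin{equation}\label{eq:incl}
\Pr_{\mathcal A}[d=d'\text{ and }l\in J]=\frac{d'M_{d'}}{Z}\cdot\frac1{d'}\cdot\frac{\pi(l,d')}{M_{d'}}=\frac{\pi(l,d')}Z.
\end{equation}
The chain is independent of step 1. Hence every fixed pair $y'\prec x'$ is a block with probability $\Pr_D[(y,x)=(y',x')]/Z$. If $f(y')=0$ and $f(x')=1$, then step 4 selects this pair exactly when it is a block. Summing over such pairs shows that step 4 is reached with probability $p_A/Z$. Step 5 draws $z$ from its conditional distribution in $D$, so the probability of returning $1$ is the probability in Observation \ref{obs:half} divided by $Z$.
\end{proof}

\begin{lemma}\label{lem:Z}
We have $p_A\le Z=O(\sigma)$.
\end{lemma}

\begin{proof}
The first inequality holds because $p_A/Z$ is a probability. Let $d\sim\Bin(n,\delta/2)$. The identity $\binom nd\frac d{n-d+1}=\binom n{d-1}$ gives $\E\big[\frac d{n-d+1}\big]\le\frac{\delta/2}{1-\delta/2}\le\delta$. By \eqref{eq:factor} and Fact \ref{fact:bin}(a), $Z$ is at most a constant times
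\[
\E\left[\frac d{\sqrt{n-d+1}}\right]\le\sqrt{\E[d]\cdot\E\left[\frac d{n-d+1}\right]}\le\delta\sqrt n.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cost}
The expected number of queries made by $\mathcal A$ is at most $4+\frac{p_A}Z\log\frac1{p_A}$.
\end{lemma}

\begin{proof}
Let $H$ be the event that step 4 is reached. Summing \eqref{eq:incl} over $l$ and $d'$ gives $\E|J|\le1/Z$. Since $\Pr[H]=p_A/Z$, we get $\E[|J|\mid H]\le1/p_A$. By Jensen's inequality, the expected cost of step 4 given $H$ is at most $1+\log(1/p_A)$. The other steps make at most three queries.
\end{proof}

The last lemma shows that binary searches are rare when the noise sensitivity is much smaller than $\sqrt\delta$.

\begin{lemma}\label{lem:pA}
We have $p_A\le2\sqrt{\delta n}\cdot NS_\delta[f]+O(\sigma^2)$.
\end{lemma}

The proof, which averages $f$ over each level, is in Appendix A.

\subsection{Proof of Theorem \ref{thm:upper}}

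Step 1 of the main algorithm handles constant functions. Suppose $f$ is not constant, and write $\nu=NS_\delta[f]>0$. Each trial returns $1$ with probability $\phi=\nu/Z^*$; for small $\delta$ this is Lemma \ref{lem:exact}. Thus $\beta$ is a sum of $\alpha$ independent geometric random variables, with $\E\beta=\alpha/\phi$ and $\mathrm{Var}\,\beta\le\alpha/\phi^2$. By Chebyshev's inequality,
\[
\Pr\left[\left|\frac{\beta\phi}\alpha-1\right|>\frac\epsilon2\right]\le\frac4{\alpha\epsilon^2}\le\frac13.
\]
Outside this event the output lies between $\nu/(1+\epsilon/2)\ge(1-\epsilon)\nu$ and $\nu/(1-\epsilon/2)\le(1+\epsilon)\nu$.

If $\delta>1/\sqrt n$, the expected number of queries is $2+2\alpha/\nu=O(Q(\nu))$. Now let $\delta\le1/\sqrt n$. By Wald's identity and Lemmas \ref{lem:Z} and \ref{lem:cost}, the expected number of queries is at most
\begin{equation}\label{eq:total}
2+\frac{2Z\alpha}\nu\left(4+\frac{p_A}Z\log\frac1{p_A}\right)=O\left(\frac{\sigma+p_A\log(1/p_A)}{\epsilon^2\nu}\right).
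\end{equation}
Note that $\sqrt{\delta n}=\sigma/\sqrt\delta$. Using Lemma \ref{lem:Z} if $\nu\ge\sqrt\delta$ and Lemma \ref{lem:pA} otherwise, we obtain
\[
p_A=O\left(\frac{\sigma\nu}{\nu+\sqrt\delta}+\sigma^2\right).
\]
The inequality $t\log(1/t)\le1$ holds for all $t>0$. Applying it to $t=p_A/\sigma$ and to $t=\sigma$ gives
\[
p_A\log\frac1{p_A}\le\sigma+p_A\log\frac1\sigma=O\left(\sigma+\frac{\sigma\nu\log(1/\sigma)}{\nu+\sqrt\delta}\right).
\]
So \eqref{eq:total} is $O(Q(\nu))$. Finally, the table of values $\pi(l,d)$ and each trial take time $\poly(n)$, and the expected number of trials is $O(\sigma/(\epsilon^2\nu))$. \qed

\section{Lower bounding the query complexity}

From now on $n$ is sufficiently large. Set
\[
N=\lfloor n/2\rfloor,\qquad k=\lfloor n^{1/4}\rfloor,\qquad l_0=\lfloor N/2+n^{3/4}\rfloor.
\]
An input consists of an \emph{address} $a\in\{0,1\}^N$ and a \emph{data string} $w\in\{0,1\}^N$. If $n$ is odd, the last bit is ignored.

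\begin{definition}
A \textbf{scheme} consists of a density $\mu\in(0,1/2]$, disjoint non-empty intervals $W_1,\dots,W_R$ of $\{0,\dots,N\}$, called \textbf{windows}, and distributions $\mathcal H_{r,0}$ and $\mathcal H_{r,1}$ for each $r\in[R]$. Both distributions must be supported on monotone functions on $\{0,1\}^N$ that are zero on the levels below $W_r$ and one on the levels above $W_r$.
\end{definition}

A scheme and a number $t\in[0,1]$ define the following distribution over functions.

\algbox{\textbf{Distribution $\mathcal D_t$}
\begin{enumerate}[noitemsep,topsep=2pt]
\item For every $S\subseteq[N]$ of size $k$, make three independent choices. Declare $S$ \emph{active} with probability $\theta=\mu/\binom{l_0}k$, choose $r_S\in[R]$ uniformly, and choose a \emph{type} $\xi_S\in\{0,1\}$ with $\Pr[\xi_S=1]=t$. Then draw $h_S$ from $\mathcal H_{r_S,\xi_S}$. Different sets are treated independently.
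\item Give each address $a$ a \emph{label} $\Gamma(a)$. If $L(a)>l_0$ or $a$ contains at least two active sets, let $\Gamma(a)=1^*$. Otherwise let $\Gamma(a)$ be the active set contained in $a$, or $0^*$ if there is none.
\item Let $f(a,w)$ be $0$ if $\Gamma(a)=0^*$, $1$ if $\Gamma(a)=1^*$, and $h_S(w)$ if $\Gamma(a)=S$.
\end{enumerate}}

When the address increases, the label $1^*$ is preserved, and a label $S$ either is preserved or becomes $1^*$. Hence $f$ is always monotone.

We need two routine lemmas about this distribution, both proved in Appendix B. Let $\tau=2e^{-4\sqrt n}$.

\begin{lemma}\label{lem:address}
Let $(a,a')\sim T_\delta$ be independent of the active sets. For every scheme:
\begin{itemize}[noitemsep]
\item[a)] $\Omega(\mu)\le\Pr[\Gamma(a)\text{ is a set}]\le\mu$, and $\Pr[\Gamma(a)\ne0^*]\le\mu+\tau$.
\item[b)] $\Pr[\Gamma(a)\text{ is a set and }\Gamma(a')=1^*]\le\mu^2+\tau$.
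\item[c)] $\Pr[\Gamma(a)\ne\Gamma(a')]\le2\mu\delta k+2\tau$.
\item[d)] $\sum_{i=1}^N\Pr[\Gamma(a)\ne\Gamma(a^{\oplus i})]\le2\mu k+2n\tau$.
\end{itemize}
\end{lemma}

We prove Theorems \ref{thm:lower} and \ref{thm:other} together. Let $F[f]$ be one of $NS_\delta[f]$, $B[f]$ and $I[f]/\sqrt n$. In the last two cases we put $\sigma=1$, so that $Q(\nu)=1/(\epsilon^2\nu)$. Define
\[
\Phi(t)=\E_{f\sim\mathcal D_t}F[f],
\]
which is a polynomial in $t$.

\begin{lemma}\label{lem:var}
For every scheme and every $t$, the variance of $F[f]$ under $\mathcal D_t$ is at most $4n2^{-k}$.
\end{lemma}

There are two main lemmas, each proved in a subsection below. The first says that estimating $t$ takes many queries. The second provides schemes for which an estimate of $F[f]$ yields an estimate of $t$.

\begin{lemma}\label{lem:info}
Fix a scheme, and let $0<p\le1/4$ and $0<\eta\le1$. Suppose an algorithm always makes at most $q$ queries, and its acceptance probabilities under $\mathcal D_p$ and $\mathcal D_{(1+\eta)p}$ differ by at least $1/10$. Then
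\[
q=\Omega\left(\frac1{p\eta^2}\left(\frac1\mu+\log R\right)\right).
\]
If the algorithm is non-adaptive, then $q=\Omega(R/(\mu p\eta^2))$.
\end{lemma}

\begin{lemma}\label{lem:scheme}
There are absolute constants $0<c_1\le1\le C_1$ such that, for every $\nu_0$ with $2^{-n^{1/5}}\le\nu_0\le\sigma$, there are a scheme and a number $p\in(0,1/4]$ with the following properties.
\begin{itemize}[noitemsep]
\item[a)] For $0\le t\le2p$, we have $\Phi(t)\le C_1\nu_0$ and $\Phi'(t)\ge c_1\nu_0/p$.
\item[b)] $R=\lfloor1/\sigma\rfloor$ and $\mu p\le\nu_0/\sigma$. If $\sigma<1$, then also $p\le(\nu_0+\sqrt\delta)/\sigma$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorems \ref{thm:lower} and \ref{thm:other}]
Let $K=4C_1/c_1$, $\nu_0=2\nu/c_1$ and $\eta=K\epsilon$. The hypotheses give $2^{-n^{1/5}}\le\nu_0\le\sigma$ and $\eta\le1$. Take the scheme and $p$ from Lemma \ref{lem:scheme}, and let $p'=(1+\eta)p$. Since $\Phi(0)\ge0$,
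\[
2\nu=c_1\nu_0\le\Phi(p)\le\Phi(p')\le C_1\nu_0,\qquad\Phi(p')-\Phi(p)\ge c_1\eta\nu_0=4\epsilon C_1\nu_0.
\]
Let $t\in\{p,p'\}$ and $f\sim\mathcal D_t$. We have $4n2^{-k}=o(\epsilon^2\nu^2)$, so by Lemma \ref{lem:var} and Chebyshev's inequality, with probability at least $0.99$,
\[
|F[f]-\Phi(t)|\le\epsilon\nu\le\epsilon C_1\nu_0/2.
\]
When this holds, $\nu\le F[f]<\frac32C_1\nu_0\le K\nu$, so $f$ satisfies the promise. Moreover, every $(1\pm\epsilon)$-approximation of $F[f]$ is then at distance less than $2\epsilon C_1\nu_0$ from $\Phi(t)$. Comparing it with $(\Phi(p)+\Phi(p'))/2$ therefore identifies $t$.

Suppose the given algorithm makes at most $q$ queries in expectation on each function satisfying the promise. Stop it if it tries to make more than $100q$ queries. By Markov's inequality, the comparison still identifies $t$ with probability at least $0.99(2/3-0.01)>0.6$ for both values of $t$. Thus Lemma \ref{lem:info} applies. Since $\log R\ge\log(1/\sigma)-1$ and $1/\mu\ge2$, Lemma \ref{lem:scheme}(b) gives
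\[
q=\Omega\left(\frac1{\epsilon^2}\left(\frac1{2\mu p}+\frac{\log(1/\sigma)}p\right)\right)=\Omega(Q(\nu)).
\]
A non-adaptive algorithm stays non-adaptive when it is stopped in this way. In that case $R/(\mu p)\ge1/(2\nu_0)$ gives $q=\Omega(1/(\epsilon^2\nu))$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:info}}

Write $p'=(1+\eta)p\le1/2$. By fixing its coins, we may assume that the algorithm is deterministic. We may also assume that all its queries $(a,w)$ have $L(a)\le l_0$, since the answer is otherwise known to be one. We give it a stronger oracle, which answers in up to three stages.
\begin{enumerate}[noitemsep]
\item The oracle reveals which $k$-subsets of $a$ are active.
\item If exactly one of them, $S$, is active, it reveals whether $L(w)$ is below, inside or above $W_{r_S}$.
\item If $L(w)$ is inside $W_{r_S}$, it reveals $\xi_S$ and the whole function $h_S$. We then say that $S$ is \emph{opened}.
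\end{enumerate}
These answers determine $f(a,w)$.

Consider the transcript up to any stage of any query. The event that this transcript occurs is an intersection of conditions of three forms: a given set is active or is inactive; $r_S$ lies in the set $\mathcal R_S\subseteq[R]$ of indices consistent with the stage 2 answers about $S$; and, for an opened $S$, the pair $(\xi_S,h_S)$ has a given value. As the windows are disjoint, $|\mathcal R_S|=1$ once stage 2 has answered ``inside'' for $S$. By the independence in the definition of $\mathcal D_t$, the following hold conditionally on the transcript.
\begin{itemize}[noitemsep]
\item[(i)] A set whose status has not been revealed is active with probability $\theta$.
\item[(ii)] Each $r_S$ is uniform on $\mathcal R_S$.
\item[(iii)] If $S$ is unopened, then $\xi_S$ is independent of $r_S$ and equals one with probability $t$, and $h_S\sim\mathcal H_{r_S,\xi_S}$.
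\end{itemize}
Also, different sets remain independent. Let $X$ be the number of distinct sets that are opened during the run. All expectations below are under $\mathcal D_p$.

\paragraph{Many sets must be opened.}
Apply the chain rule to the relative entropy, in nats, between the transcripts under $\mathcal D_p$ and $\mathcal D_{p'}$. The conditional distributions of the answers in stages 1 and 2 do not depend on $t$, so these stages contribute nothing. Neither does stage 3 for a set that was opened earlier. By (iii), opening a new set contributes the relative entropy between Bernoulli variables with means $p$ and $p'$, which is at most
\[
\frac{(p'-p)^2}{p'(1-p')}\le2p\eta^2.
\]
The total is therefore at most $2p\eta^2\,\E X$. By Pinsker's inequality it is at least $2(1/10)^2$. Hence
\begin{equation}\label{eq:X}
\E X\ge\frac1{100p\eta^2}.
\end{equation}

\paragraph{Opening a set takes many queries.}
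A query reveals the status of at most $\binom{l_0}k$ new sets. By (i), it finds at most $\mu$ new active sets in expectation. Only active sets are opened, so $\E X\le\mu q$.

Next, consider the potential $\Psi=\sum_S\log(R/|\mathcal R_S|)$. It starts at zero, its terms are non-negative, and at the end it is at least $X\log R$. Stage 2 of a query splits one set $\mathcal R_S$ into at most three parts. By (ii), the answer selects each part with probability proportional to its size. The expected increase of $\Psi$ is thus the entropy of the answer, which is at most $\log3$. It follows that $\E X\cdot\log R\le q\log3$.

Together these bounds give $(1/\mu+\log R)\,\E X\le(1+\log3)q$, and \eqref{eq:X} yields the first claim.

If the algorithm is non-adaptive, its queries are fixed. A fixed query $(a,w)$ opens at most one set, and it does so only if some $S\subseteq a$ is active and has $L(w)\in W_{r_S}$. By a union bound this has probability at most $\mu/R$. So $\E X\le\mu q/R$, and \eqref{eq:X} yields the second claim. \qed

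\subsection{Two types of functions with equal means}

The next lemma supplies the hidden functions for Lemma \ref{lem:scheme}.

\begin{lemma}\label{lem:types}
Let $1/n\le\delta\le1/\sqrt n$ and $R=\lfloor1/\sigma\rfloor$. There are windows $W_1,\dots,W_R$ and distributions $\mathcal H_{r,0},\mathcal H_{r,1}$, as in the definition of a scheme, such that for every $r$:
\begin{itemize}[noitemsep]
\item[a)] $\E_{\mathcal H_{r,0}}h(w)=\E_{\mathcal H_{r,1}}h(w)$ for every $w\in\{0,1\}^N$.
\item[b)] $\E_{\mathcal H_{r,0}}NS_\delta[h]=O(\sqrt\delta)$ and $\E_{\mathcal H_{r,1}}NS_\delta[h]\le\sigma$.
\item[c)] $\E_{\mathcal H_{r,1}}NS_\delta[h]-\E_{\mathcal H_{r,0}}NS_\delta[h]=\Omega(\sigma)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $m=\delta n\in[1,\sqrt n]$ and $s=\lceil27m\rceil\le28m$. Take $R$ consecutive windows of $3s$ levels each, starting at level $\lceil N/2\rceil$. Since $3sR\le84m/\sigma=84\sqrt n$, they all lie between $N/2$ and $N/2+84\sqrt n\le2N/3$. Let $j=\lceil N/(3s)\rceil$. For large $n$,
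\begin{equation}\label{eq:j}
\frac1{3s}\le\frac jN\le\frac2{3s}.
\end{equation}
Fix $r$, let $l^*$ be the top level of $W_r$, and define $\lambda(l)=\binom lj/\binom{l^*}j$.

To draw $h$ from $\mathcal H_{r,1}$, mark each $j$-subset of $[N]$ independently with probability $1-\exp(-1/\binom{l^*}j)$. Let $h$ be zero below $W_r$ and one above it. For $L(w)\in W_r$, let $h(w)=1$ if and only if $w$ contains a marked set. This function is monotone. Its mean at $w$ is $\bar h(L(w))$, where $\bar h(l)$ is $0$ below $W_r$, $1-e^{-\lambda(l)}$ inside it, and $1$ above it.

To draw $h$ from $\mathcal H_{r,0}$, choose $u\in(0,1]$ uniformly, and let $h(w)=1$ if and only if $\bar h(L(w))\ge u$. Since $\bar h$ is non-decreasing, $h$ is a monotone threshold function of $L(w)$. It is zero below $W_r$ and one above it. Part (a) holds by construction, and (b) follows from Fact \ref{fact:ns}.

We turn to (c). For fixed $w,w'$ and any random Boolean function $h$,
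\begin{equation}\label{eq:min}
\Pr[h(w)\ne h(w')]=|\E h(w)-\E h(w')|+2\min\big(\Pr[h(w)>h(w')],\ \Pr[h(w)<h(w')]\big).
\end{equation}
The first term on the right is the same for both distributions, and the minimum is zero for $\mathcal H_{r,0}$. So it suffices to show that, for $\mathcal H_{r,1}$, the minimum is $\Omega(1)$ on a set of pairs of probability $\Omega(\sigma)$ under $T_\delta$.

Write $d=L(w)-L(w\wedge w')$ and $d'=L(w')-L(w\wedge w')$. Call the pair \emph{good} if $L(w)$ is one of the middle $s$ levels of $W_r$ and $d,d'\in[m/18,27m]$. In that case $L(w')\in W_r$ as well.

By Fact \ref{fact:bin}(b), the condition on $L(w)$ has probability $\Omega(s/\sqrt n)=\Omega(\sigma)$. Given such a $w$, the variables $d$ and $d'$ are independent binomials with means in $[\delta N/3,2\delta N/3]\subseteq[m/9,m/3]$. The Paley--Zygmund inequality gives
\[
\Pr[d\ge m/18]\ge\frac14\cdot\frac{(\E d)^2}{(\E d)^2+\E d}\ge\frac1{40},
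\]
and Markov's inequality gives $\Pr[d>27m]\le1/81$. The same bounds hold for $d'$. Thus a pair is good with probability $\Omega(\sigma)$.

Now fix a good pair. We use the relation $\lambda(l-1)=(1-j/l)\lambda(l)$. Inside the window, \eqref{eq:j} gives $j/l\le4/(3s)\le1/2$, and so
\[
1\ge\lambda(l)\ge\left(1-\frac4{3s}\right)^{3s}\ge e^{-8}\qquad\text{for }l\in W_r.
\]
Since $j/l\ge1/(3s)$ for all $1\le l\le N$, we also have
\[
\lambda(L(w\wedge w'))\le e^{-d/(3s)}\lambda(L(w))\le e^{-1/1512}\lambda(L(w)).
\]
The event $h(w)>h(w')$ occurs when no $j$-subset of $w'$ is marked, and some $j$-subset of $w$ that is not contained in $w'$ is marked. These two conditions are independent, so
\[
\Pr[h(w)>h(w')]=e^{-\lambda(L(w'))}\left(1-e^{-\left(\lambda(L(w))-\lambda(L(w\wedge w'))\right)}\right)=\Omega(1).
\]
The same computation with $w$ and $w'$ exchanged bounds the other probability in \eqref{eq:min}.
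\end{proof}

\subsection{Proof of Lemma \ref{lem:scheme}}

There are three cases. In each of them $\mu=\Omega(\nu_0)$. As $\nu_0\ge2^{-n^{1/5}}$, we will have $n\tau=o(\nu_0^2)$ and $n\tau=o(\mu^2)$.

\subsubsection{Noise sensitivity with $\delta\le1/\sqrt n$}

Use the windows and distributions of Lemma \ref{lem:types}, and set
\[
p=\frac{\nu_0+\sqrt\delta}{8\sigma},\qquad\mu=\frac{\nu_0}{2(\nu_0+\sqrt\delta)}.
\]
Since $\nu_0\le\sigma$ and $\sqrt\delta\le\delta\sqrt n=\sigma$, we have $p\le1/4$. Also $\nu_0/4\le\mu\le1/2$ and $\mu p=\nu_0/(16\sigma)$. This proves (b).

The number $\Phi(t)$ is the probability that $f(a,w)\ne f(a',w')$, where $f\sim\mathcal D_t$ and the pairs $(a,a')$ and $(w,w')$ are independent samples of $T_\delta$. Let $G$ be the event that $\Gamma(a)$ and $\Gamma(a')$ are the same set. Since $\delta k\le n^{-1/4}$, parts (a) and (c) of Lemma \ref{lem:address} give $\Pr[G]=\Theta(\mu)$. This probability does not depend on $t$.

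Condition on $a,a',w,w'$ and the active sets. If $G$ fails, then $f(a,w)$ and $f(a',w')$ are independent bits, possibly constant. By Lemma \ref{lem:types}(a), their means do not depend on $t$, and so neither does the probability that they differ. The event $G$ contributes
\[
\Pr[G]\cdot\frac1R\sum_{r=1}^R\Big((1-t)\,\E_{\mathcal H_{r,0}}NS_\delta[h]+t\,\E_{\mathcal H_{r,1}}NS_\delta[h]\Big)
\]
to $\Phi(t)$. By Lemma \ref{lem:types}(c), $\Phi'(t)=\Omega(\mu\sigma)=\Omega(\nu_0/p)$.

A disagreement outside $G$ requires $\Gamma(a)\ne\Gamma(a')$. Moreover $\delta k\le\sqrt\delta$, because $k\le n^{1/4}\le1/\sqrt\delta$. For $t\le2p$, Lemmas \ref{lem:address}(c) and \ref{lem:types}(b) therefore give
\[
\Phi(t)\le2\mu\sqrt\delta+2\tau+\mu\big(O(\sqrt\delta)+2p\sigma\big)=O(\nu_0).
\]

\subsubsection{Noise sensitivity with $\delta>1/\sqrt n$}

Here $\sigma=1$. Lemma \ref{lem:types}(c) at noise rate $1/\sqrt n$, together with Fact \ref{fact:ns}(a), gives a monotone $h^*$ on $\{0,1\}^N$ with $NS_\delta[h^*]\ge c_2$ for an absolute constant $c_2>0$. (The existence of such functions is due to \cite{MO}.) Note that $B[h^*]\ge NS_\delta[h^*]/2\ge c_2/2$.

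Take $R=1$ and $W_1=\{0,\dots,N\}$. Let $\mathcal H_{1,0}$ be concentrated on the zero function and $\mathcal H_{1,1}$ on $h^*$. Set $p=1/8$ and $\mu=c_3\nu_0$, where $c_3\le1/2$ is a small absolute constant. Then (b) holds, and $\Phi(t)\le2\Pr[\Gamma(a)\ne0^*]=O(\nu_0)$.

To bound the derivative, condition on the labels $\Gamma(a)$ and $\Gamma(a')$. Let $\zeta=\Pr[h^*(w)=h^*(w')=1]\le B[h^*]$. For $t\le1/4$, the possibilities are as follows.
\begin{center}
\begin{tabular}{lll}
labels, in either order & probability of disagreement & derivative in $t$\\\hline
the same set & $t\,NS_\delta[h^*]$ & $\ge c_2$\\
two different sets & $2tB[h^*]-2t^2\zeta$ & $\ge c_2/2$\\
a set and $0^*$ & $tB[h^*]$ & $\ge c_2/2$\\
a set and $1^*$ & $1-tB[h^*]$ & $\ge-1$\\
no set & $0$ or $1$ & $0$
\end{tabular}
\end{center}
By parts (a) and (b) of Lemma \ref{lem:address},
\[
\Phi'(t)\ge\frac{c_2}2\big(\Omega(\mu)-\mu^2-\tau\big)-2(\mu^2+\tau).
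\]
If $c_3$ is small enough, this is $\Omega(\mu)=\Omega(\nu_0/p)$.

\subsubsection{Bias and influence}

Use the scheme and the value of $p$ from the previous case, except that $h^*$ is now the majority function, which equals one when $L(w)>N/2$. It has $B[h^*]=\Omega(1)$ and $I[h^*]=\Theta(\sqrt n)$. Again (b) holds. Let $\kappa=\Pr[\Gamma(a)\text{ is a set}]=\Theta(\mu)$.

For the bias, $\Phi(t)=\Pr[\Gamma(a)=1^*]+t\kappa B[h^*]\le\mu+\tau$, which gives (a).

For the influence, we separate the data coordinates from the address coordinates:
\[
\sqrt n\,\Phi(t)=t\kappa I[h^*]+A(t),\qquad A(t)=\sum_{i=1}^N\Pr[f(a,w)\ne f(a^{\oplus i},w)].
\]
Given $w$ and the two labels, the probability in the $i$th summand is one of $0$, $1$, $t$, $1-t$ and $2t(1-t)$. It is $0$ if the labels are equal. By Lemma \ref{lem:address}(d), both $A(t)$ and $|A'(t)|$ are at most $2(2\mu k+2n\tau)=o(\mu\sqrt n)$. Hence $\Phi(t)=O(\mu)$ and $\Phi'(t)=\Omega(\mu)$, which gives (a). \qed

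\section{Appendix A}

\subsection{Proof of Lemma \ref{lem:pA}}

Let $m=\delta n\ge1$, so that $m^2/n=\sigma^2$. Let $g(l)$ be the average of $f$ on level $l$. Averaging over maximal chains shows that $g$ is non-decreasing. Hence the numbers $\gamma(l)=g(l+1)-g(l)$, for $0\le l<n$, are non-negative and sum to at most one. Define
\[
\Delta=\sum_l\gamma(l)\,b_{n-1}(l),\qquad G_u(i)=\sum_{l=0}^{n-u}b_{n-u}(l)\,g(l+i)\quad\text{for }0\le i\le u\le n.
\]
We claim that there is an absolute constant $C$ such that
\begin{equation}\label{eq:slope}
|G_u(i+1)-G_u(i)-\Delta|\le Cu/n\qquad\text{for }0\le i<u\le n.
\end{equation}
Indeed, $G_u(i+1)-G_u(i)=\sum_l\gamma(l)\,b_{n-u}(l-i)$, so it is enough to bound $|b_{n-u}(l-i)-b_{n-1}(l)|$ by $Cu/n$. Since $b_{n-1}$ is the convolution of $b_{n-u}$ and $b_{u-1}$, the number $b_{n-1}(l)$ is a weighted average of the numbers $b_{n-u}(l-i')$ with $0\le i'<u$. By Fact \ref{fact:bin}(c), each of these differs from $b_{n-u}(l-i)$ by $O(u/(n-u+1))$. This is $O(u/n)$ if $u\le n/2$. If $u>n/2$, the difference is at most $1\le2u/n$. This proves \eqref{eq:slope}.

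In the process $D$, let $U$ be the number of flipped coordinates, and let $V$ be the number of those that flip from one to zero. Given $U$ and $V$, the level $L(y)$ has distribution $\Bin(n-U,1/2)$, and
\[
L(x)=L(y)+V,\qquad L(z)=L(y)+U-V.
\]
The conditional distribution of each of the three points is invariant under permutations of the coordinates. So the conditional expectations of $f(y)$, $f(x)$ and $f(z)$ are $G_U(0)$, $G_U(V)$ and $G_U(U-V)$.

We have $\E U=m$ and $\E U^2\le m^2+m\le2m^2$. By \eqref{eq:slope} and $V\le U$,
\begin{equation}\label{eq:pAup}
p_A=\E[G_U(V)-G_U(0)]\le\E\big[U(\Delta+CU/n)\big]\le m\Delta+2C\sigma^2.
\end{equation}

Let $Y=2V-U=\sum_i(x_i-z_i)$. The summands are independent and symmetric, and each is non-zero with probability $\delta$. Thus $\E Y^2=m$ and $\E Y^4\le m+3m^2\le4m^2$. The inequalities of H\"older and Cauchy--Schwarz give
\[
\E|Y|\ge\frac{(\E Y^2)^{3/2}}{(\E Y^4)^{1/2}}\ge\frac{\sqrt m}2,\qquad\E[|Y|U]\le\sqrt2\,m^{3/2}.
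\]
By Jensen's inequality and \eqref{eq:slope},
\[
NS_\delta[f]\ge\E|G_U(V)-G_U(U-V)|\ge\E\big[|Y|(\Delta-CU/n)\big]\ge\frac{\sqrt m\,\Delta}2-\frac{\sqrt2\,Cm^{3/2}}n.
\]
Multiplying by $2\sqrt m$ gives $m\Delta\le2\sqrt m\,NS_\delta[f]+O(\sigma^2)$. Together with \eqref{eq:pAup}, this proves the lemma. \qed

\section{Appendix B}

\subsection{Proof of Lemma \ref{lem:address}}

Call an address \emph{typical} if its level is within $n^{3/4}$ of $N/2$. A typical address has level at most $l_0$. By Hoeffding's inequality, a uniform address is atypical with probability at most $2\exp(-2n^{3/2}/N)\le\tau$.

For (a), fix an address $a$ with $L(a)\le l_0$, and let $M=\binom{L(a)}k$. The expected number of active sets in $a$ is $\theta M\le\mu$, which gives both upper bounds. If $a$ is typical, then
\[
\theta M=\mu\prod_{i=0}^{k-1}\frac{L(a)-i}{l_0-i}\ge\mu\big(1-O(n^{-1/4})\big)^k=\Omega(\mu).
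\]
So $a$ contains exactly one active set with probability $\theta M(1-\theta)^{M-1}\ge\theta M(1-\mu)=\Omega(\mu)$.

For (b), the event requires $L(a)\le l_0$, and $L(a')>l_0$ has probability at most $\tau$. Fix $a$ and $a'$ with both levels at most $l_0$. The event then requires two distinct active sets $S\subseteq a$ and $S'\subseteq a'$. By a union bound, this has probability at most $\theta^2\binom{l_0}k^2=\mu^2$.

For (c) and (d), note that $l_0-k\ge N/2$ implies $\binom{l_0}k\ge2^{-k}\binom Nk$. Therefore
\begin{equation}\label{eq:mass}
\theta\binom Nk2^{-k}\le\mu.
\end{equation}
If two typical addresses have different labels, then some active set is contained in exactly one of them. A fixed $S$ is contained in exactly one of $a$ and $a'$ with probability $2\cdot2^{-k}(1-(1-\delta)^k)\le2\delta k2^{-k}$. It is contained in exactly one of $a$ and $a^{\oplus i}$ with probability $2\cdot2^{-k}$ if $i\in S$, and with probability zero otherwise. Summing over $S$ with \eqref{eq:mass}, and adding $2\tau$ for each pair of addresses to cover the atypical ones, gives (c) and (d). \qed

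\subsection{Proof of Lemma \ref{lem:var}}

The function $f$ is determined by independent choices, one group of choices for each $k$-set $S$. Let $f^{(S)}$ be obtained by redrawing all the choices for $S$. Then $f^{(S)}=f$ unless $S$ is active in one of the two draws, which has probability at most $2\theta$. In any case the two functions agree on all inputs whose address does not contain $S$, so they differ on at most a $2^{-k}$ fraction of the inputs.

By a union bound, such a change alters $B$ by at most $2^{-k}$, $NS_\delta$ by at most $2\cdot2^{-k}$, and $I$ by at most $2n2^{-k}$. Thus $|F[f]-F[f^{(S)}]|\le2\sqrt n\,2^{-k}$. The Efron--Stein inequality and \eqref{eq:mass} give
\[
\mathrm{Var}\,F[f]\le\frac12\sum_S\E\big[(F[f]-F[f^{(S)}])^2\big]\le\theta\binom Nk\cdot4n\,4^{-k}\le4n2^{-k},
\]
as required. \qed

\end{document}
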